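# Exact convergence theorems for a multiparametric family of Newton-like methods on large Gaussian systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study a multiparametric family of Newton-like methods on the random system $P(w)=w$ in $\mathbb R^N$ as $N\to\infty$. Here $P$ is a Gaussian power series with covariance function $\xi$, with constant and quadratic terms and no linear term. Suppose that $g(t)=\xi(t)-t$ has a simple smallest zero $\bar\alpha$ and that the parameters are nonincreasing and lie in $[0,\frac12]$. We prove that, with probability tending to one, the iterates $w_n$ started at the origin converge to a solution $\sigma$. Moreover, $\langle w_n,\sigma\rangle$ tends to the $n$-th term $\alpha_n$ of the majorizing sequence of $g$. The squared error has a deterministic limit, which is at most $\bar\alpha-\alpha_n$ and equals it for the Newton, Chebyshev and super-Halley methods. For every fixed $n$, the super-Halley method has asymptotically the least error among all algorithms that use the same derivative information. If $g$ has no zero, then with probability tending to one there is no solution in any fixed ball $\|w\|^2<T$ with $g'(T)<0$.

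*Keywords:* Newton-like methods, majorizing sequence, Gaussian random systems, super-Halley method, average-case optimality.

*2010 MSC:* 65H10, 60B20, 60G60.

## 1. Introduction

Let $f$ be a smooth nonlinear operator and consider the equation

$$f(w)=0.\tag{1.1}$$

Many one-point iterations for (1.1) have the form

$$w_{n+1}=w_n+H(L_n)u_n,\qquad H(t)=1+\sum_{m\ge1}S_mt^m,\tag{1.2}$$

where

$$u_n=-f'(w_n)^{-1}f(w_n),\qquad L_n=-f'(w_n)^{-1}f''(w_n)(u_n,\cdot).$$

The choice $S_1=\frac12$ gives the third-order family of Hernández and Romero [13], which goes back to Gander [10]. Our convergence theorem concerns the parameters

$$\tfrac12\ge S_1\ge S_2\ge\cdots\ge0 .\tag{1.3}$$

This class contains Newton's method ($H=1$), Chebyshev's method ($H=1+t/2$), Halley's method ($S_m=2^{-m}$) and the super-Halley method ($S_m=\frac12$).

The semilocal theory compares $f$ with a scalar function $g$, following Kantorovich [15]; see [12, 13, 17, 20]. Kumari and Parida [16] study the family under the majorant condition of Ling and Xu [17]. With $\Gamma_0=f'(w_0)^{-1}$, it reads

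$$\begin{gathered}\|\Gamma_0f(w_0)\|\le g(0),\qquad \|\Gamma_0f''(w_0)\|\le g''(0),\\ \|\Gamma_0[f''(v)-f''(w)]\|\le g''(\|v-w\|+\|w-w_0\|)-g''(\|w-w_0\|).\end{gathered}\tag{1.4}$$

Here $g'(0)=-1$, $g''$ is increasing and convex, and $g$ has a smallest zero $\bar\alpha$. Applying (1.2) to $g$ from $\alpha_0=0$ gives the *majorizing sequence* $\{\alpha_n\}$, and the aim is the bound $\|\sigma-w_n\|\le\bar\alpha-\alpha_n$ for a solution $\sigma$. Some restriction on the parameters is needed, since a large $S_2$ already sends $\alpha_1$ beyond $\bar\alpha$.

Such bounds describe the worst case. We ask whether the majorizing sequence says anything about a *typical* large system, and which member of the family is best on such a system.

To make this precise, let $\xi(t)=\sum_{k\ge0}a_kt^k$ have radius of convergence $R\in(0,\infty]$. Let $G_k:(\mathbb R^N)^k\to\mathbb R^N$, $k\ge0$, be $k$-linear maps whose coefficients are all independent $\mathcal N(0,1/N)$ variables. For $\|w\|^2<R$, in the Euclidean norm, put

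$$P(w)=\sum_{k\ge0}\sqrt{a_k}\,G_k(w,\dots,w),\qquad f(w)=P(w)-w .\tag{1.5}$$

Then $\mathbb E\langle P(v),P(w)\rangle=\xi(\langle v,w\rangle)$. From now on $g(t)=\xi(t)-t$, and we use two assumptions.

I. All $a_k\ge0$, with $a_0>0$, $a_1=0$ and $a_2>0$.

II. The function $g$ has a smallest zero $\bar\alpha\in(0,R)$, and $g'(\bar\alpha)<0$.

We show that the majorant theory then holds with *squared* norms and becomes exact as $N\to\infty$. Under I, II and (1.3), the method converges and $\langle w_n,\sigma\rangle\to\alpha_n$. For the Newton, Chebyshev and super-Halley methods,

$$\|\sigma-w_n\|^2\to\bar\alpha-\alpha_n\quad\text{in probability}.$$

No algorithm that uses the same derivative information improves on the super-Halley value. The range covered by these results includes systems for which, with probability tending to one, no function satisfies (1.4) in the Euclidean norm and has a zero (Remark 3.2).

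The ensemble (1.5), with $a_0=0$ and a linear term, was studied by Belga Fedeli, Fyodorov and Ipsen [5], who counted its zeros. Montanari and Subag [18] analyse gradient and Hessian descent on a related ensemble. Exact high-dimensional asymptotics are well developed for first-order iterations, by Gaussian conditioning [6] and by expansions in trees [4, 14], and there are matching lower bounds [8]. Celentano, Cheng, Pananjady and Verchand [7] have extended such asymptotics to saddle-point updates built on a Gaussian data matrix. Worst-case lower bounds for methods that use linearizations appear in [21]. We know of no earlier exact asymptotics for (1.2) on (1.5), even for Newton's method.

Our proofs borrow the conditioning and the tree expansions from these works. They also use an idea of Esparza, Kiefer and Luttenberger [9], who showed that Newton's iterates for a positive system sum the trees of bounded Strahler number.

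The paper is organized as follows. Subsection 1.1 collects auxiliary results. Section 2 contains the convergence theorem, the optimality theorem and the uniqueness theorem. Section 3 treats the Kantorovich-type and Smale-type functions $g$.

### 1.1. Notation and auxiliary results

Limits of random quantities are taken in probability as $N\to\infty$, and $o_P(1)$ denotes a quantity that tends to zero in this sense. We write "w.h.p." for "with probability tending to one". Constants are deterministic and independent of $N$. We also regard $G_k$ as a linear map on $(\mathbb R^N)^{\otimes k}$, but $\|G_k\|$ always denotes its norm as a multilinear map.

**Lemma 1.1.** ([3], [2, Theorem 5.17]) *Let $X$ be an $N\times N$ matrix of independent copies of a fixed centred real or complex variable with variance $s^2$ and finite fourth moment. Then $\|(X/\sqrt N)^j\|\le(j+1)s^j+o_P(1)$ for every fixed $j$.*

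**Lemma 1.2.** *W.h.p., $\|G_k\|\le2(k+1)$ for all $k\ge0$. On this event, each derivative of $P$ is bounded by a constant on each ball $\|w\|^2\le T<R$.*

*Proof.* For $c_0,\dots,c_k\in[-1,1]$ we have $1-\prod c_i\le\sum(1-c_i)$. Hence the Sudakov–Fernique inequality [19] compares $\langle v_0,G_k(v_1,\dots,v_k)\rangle$, on a product of unit spheres, with $\sum_i\langle\zeta_i,v_i\rangle$ for independent $\zeta_i\sim\mathcal N(0,I/N)$. This gives $\mathbb E\|G_k\|\le k+1$. By Gaussian concentration, $\|G_k\|>2(k+1)$ has probability at most $e^{-N(k+1)^2/2}$. Sum over $k$, and differentiate (1.5) term by term. □

By the Borel–Cantelli lemma, $P$ is also almost surely analytic on $\|w\|^2<R$ for each $N$. The next lemma is the usual conditioning principle [6]. It follows by induction from the rotation invariance of Gaussian measure.

**Lemma 1.3.** *Reveal the maps $G_k$ in finitely many stages on increasing subspaces $K_k\subset(\mathbb R^N)^{\otimes k}$, chosen at each stage as measurable functions of what has been revealed. Given the revealed data, the restrictions of the $G_k$ to the spaces $K_k^\perp$ have independent $\mathcal N(0,1/N)$ entries, in any orthonormal bases determined by these data.*

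## 2. Main Result

We first state the convergence theorem. We then construct a deterministic equation on trees, solve it by (1.2), and show that the random iteration follows the deterministic one.

**Theorem 2.1.** *Assume I, II and (1.3). Let $\{w_n\}$ and $\{\alpha_n\}$ be generated by (1.2), applied to $f$ from $w_0=0$ and to $g$ from $\alpha_0=0$.*

*(i) The sequence $\{\alpha_n\}$ increases to $\bar\alpha$. W.h.p., all the $w_n$ are defined and converge to a zero $\sigma$ of $f$. The $Q$-order is at least two, and at least three if $S_1=\frac12$.*

*(ii) There are numbers $\varepsilon_n$ such that, for every $n$,*

$$\|\sigma\|^2\to\bar\alpha,\qquad \langle w_n,\sigma\rangle\to\alpha_n,\qquad \|\sigma-w_n\|^2\to\varepsilon_n\le\bar\alpha-\alpha_n .$$

*(iii) We have $\varepsilon_n=\bar\alpha-\alpha_n$ for all $n$ if and only if every $S_m$ is $0$ or $\frac12$. In that case also*

$$\|w_n\|^2\to\alpha_n,\qquad \|w_{n+1}-w_n\|^2\to\alpha_{n+1}-\alpha_n,\qquad \|f(w_n)\|^2\to g(\alpha_n).$$

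We assume I, II and (1.3) until the end of the proof. Let $\mathcal T$ be the set of finite rooted plane trees in which a vertex may have $k$ children only if $a_k>0$. We write $\tau=[\tau_1,\dots,\tau_k]$ and call the $\tau_i$ the *branches* of $\tau$. The one-vertex tree has no branches. Define a measure on $\mathcal T$ by

$$\pi(\tau)=a_k\,\pi(\tau_1)\cdots\pi(\tau_k).$$

The trees of height less than $j$ have total mass $\xi^{\circ j}(0)$, so $\pi(\mathcal T)=\bar\alpha$.

For functions $\phi_1,\dots,\phi_k$ on $\mathcal T$, let $\mathcal G_k(\phi_1,\dots,\phi_k)$ take the value $\prod\phi_i(\tau_i)$ at $[\tau_1,\dots,\tau_k]$ and vanish at trees with a different number of branches. Put

$$\mathcal P(x)=\sum_k\mathcal G_k(x,\dots,x),\qquad F(x)=\mathcal P(x)-x .$$

The constant function $\mathbf 1$ is a zero of $F$. In the Hilbert space $\mathcal H=L^2(\pi)$ we have $\|\mathcal G_k(\phi_1,\dots,\phi_k)\|=\sqrt{a_k}\prod\|\phi_i\|$, so $\mathcal P$ is analytic on $\|x\|^2<R$.

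The values of $\mathcal P'(x)\phi$ and $\mathcal P''(x)(y,\phi)$ at $\tau$ involve $\phi$ only at the branches of $\tau$. Therefore the Neumann series for $(I-\mathcal P'(x))^{-1}$ and the series in (1.2) are finite sums at each tree. The method (1.2), applied to $F$ from $x_0=0$, thus defines functions $x_{n+1}=x_n+H(\mathcal L_n)y_n$, where

$$y_n=(I-\mathcal P'(x_n))^{-1}F(x_n),\qquad \mathcal L_n=(I-\mathcal P'(x_n))^{-1}\mathcal P''(x_n)(y_n,\cdot).$$

**Lemma 2.2.** *For all $n,m\ge0$ we have, pointwise,*

$$0\le x_n\le x_n+y_n\le x_{n+1}\le1,\qquad 0\le\mathcal L_n^my_n\le2 .$$

*Moreover $\int x_n\,d\pi=\alpha_n$, and $\alpha_n$ increases to $\bar\alpha$.*

*Proof.* Call $x$ a subsolution if $x\ge0$ and $F(x)\ge0$. By induction on the size of trees, a subsolution satisfies $x\le1$. The function $x_0$ is a subsolution.

Let $x$ be a subsolution, with associated $y$ and $\mathcal L$. Then $y\ge0$ and $\mathcal L$ preserves positivity. Put $d=H(\mathcal L)y\ge y$. We use the residual calculation familiar from majorant proofs [12, 13]. All Taylor coefficients of $\mathcal P$ at $x$ are nonnegative, and

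$$(I-\mathcal P'(x))(d-y)=\sum_{m\ge1}S_m\mathcal P''(x)(y,\mathcal L^{m-1}y).$$

Consequently

$$\begin{aligned}F(x+d)&\ge-(I-\mathcal P'(x))(d-y)+\tfrac12\mathcal P''(x)(y,y)+\mathcal P''(x)(y,d-y)\\&=(\tfrac12-S_1)\mathcal P''(x)(y,y)+\sum_{m\ge1}(S_m-S_{m+1})\mathcal P''(x)(y,\mathcal L^my)\ge0 .\end{aligned}$$

So $x+d$ is a subsolution. This proves the first chain of inequalities. Applying the same argument at $x_n$ with all $S_m=\frac12$ gives $\mathcal L_n^my_n\le2$.

Let $\alpha=\int x\,d\pi\le\bar\alpha$, so that $\xi'(\alpha)<1$. For $\phi\ge0$, the product form of $\pi$ gives

$$\int F(x)=g(\alpha),\qquad\int\mathcal P'(x)\phi=\xi'(\alpha)\int\phi,\qquad\int\mathcal P''(x)(y,\phi)=\xi''(\alpha)\int y\int\phi .$$

Summing the Neumann series, we obtain

$$\int\mathcal L^my\,d\pi=-\frac{g(\alpha)}{g'(\alpha)}\left(\frac{g(\alpha)g''(\alpha)}{g'(\alpha)^2}\right)^m.\tag{2.1}$$

Hence $\int x_n\,d\pi=\alpha_n$ by induction. Finally, $\alpha_{n+1}-\alpha_n\ge g(\alpha_n)\ge0$ and $\alpha_n\le\bar\alpha$, so $\alpha_n\to\bar\alpha$. □

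Call $\mathcal A\subset\mathcal T$ *closed* if it contains the branches of each of its members. Given a closed set $\mathcal A$, call a branch *new* if it lies outside $\mathcal A$. We define disjoint sets $\mathcal C_m=\mathcal C_m(\mathcal A)$, $m\ge0$, by recursion on size. A tree $\tau\notin\mathcal A$ belongs

- to $\mathcal C_0$ if it has no new branch;
- to $\mathcal C_m$ if it has exactly one new branch, and this branch lies in $\mathcal C_m$;
- to $\mathcal C_{m+1}$ if it has exactly two new branches, one in $\mathcal C_0$ and the other in $\mathcal C_m$.

No other tree belongs to any $\mathcal C_m$.

**Lemma 2.3.** *If $\mathcal A$ is closed and $x=1_{\mathcal A}$, then $y=1_{\mathcal C_0}$ and $\mathcal L^my=2\cdot1_{\mathcal C_m}$ for $m\ge1$. Consequently, if $S_m=\frac12$ for $m\le M$ and $S_m=0$ for $m>M$, where $0\le M\le\infty$, then $x_n=1_{\mathcal A_n}$ for the closed sets*

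$$\mathcal A_0=\emptyset,\qquad\mathcal A_{n+1}=\mathcal A_n\cup\bigcup_{m\le M}\mathcal C_m(\mathcal A_n).$$

*Proof.* The function $F(x)$ is the indicator of the trees outside $\mathcal A$ with no new branch. Let $\phi,\psi$ vanish on $\mathcal A$. Then $\mathcal P'(x)\phi$ equals $\phi(\tau')$ at a tree whose only new branch is $\tau'$, and vanishes elsewhere. Likewise $\mathcal P''(x)(\psi,\phi)$ equals $\psi(\tau')\phi(\tau'')+\psi(\tau'')\phi(\tau')$ at a tree whose only new branches are $\tau',\tau''$, and vanishes elsewhere.

The stated functions therefore satisfy

$$y=F(x)+\mathcal P'(x)y,\qquad \mathcal L^my=\mathcal P''(x)(y,\mathcal L^{m-1}y)+\mathcal P'(x)\mathcal L^my,$$

and these equations determine them. The sets $\mathcal A_n$ are closed by the definition of $\mathcal C_m$. □

We now place $\mathcal H$ approximately inside $\mathbb R^N$. Enumerate $\mathcal T$ by nondecreasing size. For the first $N$ trees, in this order, define

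$$\gamma_\tau=G_k(e_{\tau_1},\dots,e_{\tau_k}),\qquad\tau=[\tau_1,\dots,\tau_k],$$

and let $e_\tau$ be the normalized component of $\gamma_\tau$ orthogonal to the earlier vectors $e_{\tau'}$. The tensors $e_{\tau_1}\otimes\dots\otimes e_{\tau_k}$ used in this process are orthonormal. By Lemma 1.3, the $\gamma_\tau$ are independent $\mathcal N(0,I/N)$ vectors. Hence

$$\|\gamma_\tau-e_\tau\|\to0\quad\text{for every fixed }\tau.\tag{2.2}$$

Define $J:\mathcal H\to\mathbb R^N$ by $J\phi=\sum\sqrt{\pi(\tau)}\,\phi(\tau)e_\tau$, the sum running over the first $N$ trees. Then $\|J\|\le1$. For a random vector $v\in\mathbb R^N$ and a fixed $\phi\in\mathcal H$, we write $v\simeq\phi$ if $\|v-J\phi\|\to0$.

**Lemma 2.4.** *Let $v_i\simeq\phi_i$ and $w\simeq x$, where $\|x\|^2<R$. Then $\langle v_1,v_2\rangle\to\langle\phi_1,\phi_2\rangle$, and for every $j\ge0$,*

$$P^{(j)}(w)(v_1,\dots,v_j)\simeq\mathcal P^{(j)}(x)(\phi_1,\dots,\phi_j).$$

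*Proof.* The first claim holds because the $e_\tau$ are orthonormal. For the second, we first show that

$$\sqrt{a_k}\,G_k(v_1,\dots,v_k)\simeq\mathcal G_k(\phi_1,\dots,\phi_k).$$

If $\phi_i=\pi(\tau_i)^{-1/2}1_{\{\tau_i\}}$ and $v_i=e_{\tau_i}$, this is (2.2). The general case follows by multilinearity, density and Lemma 1.2. Now sum over $k$. The tails of the series are uniformly small on the event of Lemma 1.2. □

Lemma 2.4 controls finitely many vectors at a time. To invert the Jacobian we need a bound in all directions at once.

**Lemma 2.5.** *Let $x,y\ge0$ satisfy $x+y\le1$, let $w\simeq x$ and $u\simeq y$, and let $z\in\mathbb C$ with $|z|\le1$. Put*

$$M=P'(w)+zP''(w)(u,\cdot).$$

*There is a constant $C$ such that, w.h.p., $I-M$ is invertible and $\|(I-M)^{-1}\|\le C$.*

*Proof.* We work in the complexified spaces. Put $\mathcal M=\mathcal P'(x)+z\mathcal P''(x)(y,\cdot)$ and $\rho=\sqrt{\xi'(\bar\alpha)}<1$. Define a function on $\mathcal T^{k-1}$ by

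$$\Theta_k=x^{\otimes(k-1)}+z\sum_{i=1}^{k-1}x^{\otimes(i-1)}\otimes y\otimes x^{\otimes(k-1-i)}.$$

Then $\mathcal M\phi$ is the sum, over $k$ and over the $k$ possible positions, of $\mathcal G_k$ applied to $\Theta_k$ with $\phi$ inserted in that position. The operator $M$ has the same form. Since $|\Theta_k|\le(x+y)^{\otimes(k-1)}\le1$,

$$s^2:=\sum_kka_k\|\Theta_k\|^2\le\sum_kka_k\bar\alpha^{k-1}=\rho^2.\tag{2.3}$$

*Step 1: the spectral radius of $\mathcal M$ is at most $\rho$.* Suppose that $x,y$ are supported on a finite set on which $\phi$ vanishes. Then the terms of $\mathcal M\phi$ have disjoint supports, and $\|\mathcal M\phi\|=s\|\phi\|$.

In general, truncate $x$ and $y$; the operator $\mathcal M$ depends continuously on them. Thus, for every $\rho'>\rho$, we have $\|\mathcal M\phi\|\le\rho'\|\phi\|$ whenever $\phi$ is supported on sufficiently large trees. The range of $\mathcal M^j$ is supported on trees with more than $j$ vertices. This proves the claim.

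*Step 2: for every fixed $j$,*

$$\|M^j\|\le b_j+o_P(1),\qquad b_j=\sum_{i=0}^j(2i+1)\rho^i\|\mathcal M^{j-i}\|.\tag{2.4}$$

The number $b_j$ depends continuously on $(x,y)$. On the event of Lemma 1.2, $M^j$ is a locally Lipschitz function of $(w,u)$, with constants independent of $N$. So it suffices to treat the case where $x,y$ are supported on a finite initial segment $\mathcal B$ of the enumeration, and $w=Jx$, $u=Jy$.

Let $\Pi$ be the orthogonal projection onto the span of $\{e_\tau:\tau\in\mathcal B\}$, and let $\Pi^\perp=I-\Pi$. Then

$$M^j=(M\Pi^\perp)^j+\sum_{i=0}^{j-1}M^{j-i}\Pi\,(M\Pi^\perp)^i.\tag{2.5}$$

Since $\Pi$ has fixed rank, Lemma 2.4 gives $\|M^i\Pi\|\le\|\mathcal M^i\|+o_P(1)$.

Condition on $\{\gamma_\tau:\tau\in\mathcal B\}$. The tensors used so far have all their factors in the range of $\Pi$. If $v$ is in the range of $\Pi^\perp$, then $Mv$ evaluates the $G_k$ on tensors with one factor $v$ and all other factors in the range of $\Pi$. These tensors are orthogonal to those already used. They are also mutually orthogonal for different positions of $v$, and for orthogonal vectors $v$.

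By Lemma 1.3, the restriction of $M$ to the range of $\Pi^\perp$ therefore has independent, identically distributed, centred Gaussian entries of variance $s^2/N$. Apply Lemma 1.1 to this matrix and to its square corner $\Pi^\perp M\Pi^\perp$. For $i\ge1$ we get

$$\|(M\Pi^\perp)^i\|\le\|M\Pi^\perp\|\,\|(\Pi^\perp M\Pi^\perp)^{i-1}\|\le2i\rho^i+o_P(1).$$

Together with (2.5), this proves (2.4).

*Step 3.* By Step 1, $b_j\to0$ as $j\to\infty$. Fix $j$ with $b_j<\frac12$. W.h.p. $\|M^j\|<\frac12$, and then $(I-M)^{-1}=(I+M+\dots+M^{j-1})(I-M^j)^{-1}$ is bounded by a constant. □

### 2.1. Proof of Theorem 2.1

*Proof.* We first show, by induction on $n$, that $w_n$ is defined w.h.p. and

$$w_n\simeq x_n.\tag{2.6}$$

This is clear for $n=0$. Assume it for $n$, and put $A=I-P'(w_n)=-f'(w_n)$. By Lemma 2.5 with $y=0$, the norm $\|A^{-1}\|$ is bounded by a constant w.h.p.

Suppose that $Av\simeq(I-\mathcal P'(x_n))\phi$ with $\phi\in\mathcal H$. Lemma 2.4 gives $A(v-J\phi)\to0$, and so $v\simeq\phi$. Applying this repeatedly, we find that $u_n\simeq y_n$ and

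$$L_n^mu_n\simeq\mathcal L_n^my_n\qquad(m\ge0).\tag{2.7}$$

To sum the series, note that

$$A(I-zL_n)=I-P'(w_n)-zP''(w_n)(u_n,\cdot).$$

By Lemmas 2.2 and 2.5, for each $|z|\le1$ the norm $\|(I-zL_n)^{-1}\|$ is bounded by a constant w.h.p. The same is true of $\|L_n\|$, so the bound extends to a fixed disc about $z$.

Finitely many such discs cover a disc $|z|\le r$ with $r>1$. Cauchy's estimates then give, w.h.p., $\|L_n^m\|\le Cr^{-m}$ for all $m$. The series $\sum S_m\mathcal L_n^my_n$ converges in $\mathcal H$ by Lemma 2.2 and dominated convergence. We may therefore sum (2.7), which proves (2.6) for $n+1$.

Next let $w^*=J\mathbf1$. By Lemma 2.4, $f(w^*)\to0$. By Lemma 2.5 with $x=\mathbf 1$ and $y=0$, the norm $\|f'(w^*)^{-1}\|$ is bounded by a constant w.h.p. Thus, w.h.p., $w\mapsto w-f'(w^*)^{-1}f(w)$ is a $\frac12$-contraction on a ball of fixed radius about $w^*$, and it moves $w^*$ by $o_P(1)$. It has a fixed point $\sigma$, which is a zero of $f$ and satisfies

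$$\sigma\simeq\mathbf1.\tag{2.8}$$

W.h.p., the norms of $f'^{-1}$, $f''$ and $f'''$ are bounded by a constant on a ball of fixed radius about $\sigma$. For $w$ near $\sigma$, put $e=\sigma-w$ and $B=-f'(w)^{-1}f''(w)$. By Taylor's formula, the Newton correction at $w$ is $e-\frac12B(e,e)+O(\|e\|^3)$. So the next iterate $w_+$ satisfies

$$\sigma-w_+=(\tfrac12-S_1)B(e,e)+O(\|e\|^3),$$

with constants independent of $N$. Hence there is a constant $\delta>0$ such that, w.h.p., the method converges to $\sigma$ with the stated order from every point within distance $\delta$ of $\sigma$.

By (2.6), (2.8) and Lemmas 2.2 and 2.4,

$$\|\sigma\|^2\to\pi(\mathcal T)=\bar\alpha,\qquad\langle w_n,\sigma\rangle\to\int x_n\,d\pi=\alpha_n,$$

and

$$\|\sigma-w_n\|^2\to\varepsilon_n:=\int(1-x_n)^2\,d\pi\le\int(1-x_n)\,d\pi=\bar\alpha-\alpha_n.\tag{2.9}$$

Choosing $n$ with $\bar\alpha-\alpha_n<\delta^2$ proves (i), and (ii) follows as well.

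Suppose that every $S_m$ is $0$ or $\frac12$. By Lemma 2.3 and its proof, the functions $x_n$, $1-x_n$, $x_{n+1}-x_n$ and $F(x_n)$ are indicators. The squared norm of each therefore equals its integral, which gives the limits in (iii).

For the converse, apply Lemma 2.3 with $\mathcal A=\emptyset$. For $m\ge1$, the function $x_1$ equals $2S_m$ on $\mathcal C_m$. By (2.1), $\pi(\mathcal C_m)=\frac12a_0h^m$, where $h=2a_0a_2>0$. Hence

$$\varepsilon_1=\bar\alpha-\alpha_1-a_0\sum_{m\ge1}S_m(1-2S_m)h^m.\tag{2.10}$$

The sum vanishes only if every $S_m$ is $0$ or $\frac12$. □

We now turn to the choice of method. One step of (1.2) uses the vector $f(w_n)$ and the two matrices $f'(w_n)$ and $f''(w_n)(u_n,\cdot)$. Accordingly, an *$n$-step algorithm* is a procedure that, for $i=0,\dots,n-1$,

1. chooses a point $p_i$ with $\|p_i\|^2<R$ and observes $f(p_i)$ and $f'(p_i)$;
2. chooses a vector $q_i$ and observes the matrix $f''(p_i)(q_i,\cdot)$.

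It then returns a vector $\hat w$. Each choice is an arbitrary measurable function of all earlier observations, and may depend on $N$ and $\xi$. This covers every member of (1.2) as long as its iterates are defined, with arbitrary real parameters that may change from step to step.

**Theorem 2.6.** *Assume I and II, and fix $n$. Let $w_n^\circ$ and $\alpha_n^\circ$ be the super-Halley iterates for $f$ and $g$, started at zero. The output of every $n$-step algorithm satisfies*

$$\|\sigma-\hat w\|^2=\bar\alpha-\alpha_n^\circ+(1+o_P(1))\,\|\hat w-w_n^\circ\|^2+o_P(1).\tag{2.11}$$

*In particular, $\|\sigma-\hat w\|^2\ge\bar\alpha-\alpha_n^\circ-o_P(1)$, and the super-Halley method attains this bound. For algorithms that never observe $f''$, the same holds with Newton's iterates in place of the super-Halley iterates.*

*Proof.* We give the algorithm more information than it asks for. Put

$$V=\operatorname{span}(p_0,q_0,\dots,p_{i-1},q_{i-1},p_i).$$

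In the first half of step $i$, write $\mathbb R^N=V\oplus W$ orthogonally. Reveal each $G_k$ on the sum of those $k$-fold tensor products of $V$ and $W$ that have at most one factor $W$.

In the second half, write $\mathbb R^N=V\oplus Q\oplus W$ orthogonally, where $V\oplus Q=V+\mathbb Rq_i$. Reveal each $G_k$ on the sum of those products that have at most two factors other than $V$, of which at most one is $W$.

These subspaces $K_k$ increase from stage to stage, and the revealed data determine the observations. Let $\mathcal F_i$ be the $\sigma$-field of the data before step $i$, and $\mathcal F_i'$ the one after its first half. Then $V$ is $\mathcal F_i$-measurable, $Q$ is $\mathcal F_i'$-measurable, and both have bounded dimension.

Say that $\tau$ is *hidden* from one of these $\sigma$-fields $\mathcal F$ if $\langle b,e_\tau\rangle\to0$ for every $\mathcal F$-measurable unit vector $b$. Let $\mathcal A_i$ be the sets of Lemma 2.3 with $M=\infty$. We claim:

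(a) every tree outside $\mathcal A_i$ is hidden from $\mathcal F_i$;

(b) every tree outside $\mathcal A_i'=\mathcal A_i\cup\mathcal C_0(\mathcal A_i)$ is hidden from $\mathcal F_i'$.

*Step 1: only the revealed part of $G_k$ matters.* Fix $\mathcal F$ and $b$, and let $\Pi_k$ be the orthogonal projection onto $K_k$. Put

$$r_k=(I-\Pi_k)G_k^*b,\qquad\tilde G_k=G_k-b\,r_k^*.$$

By Lemma 1.3, given $\mathcal F$, the $r_k$ are centred Gaussian with covariance at most $I/N$ and are independent of all the $\tilde G_j$. Define recursively

$$\tilde e_\tau=\tilde G_k\tilde\Theta,\qquad\tilde\Theta=\tilde e_{\tau_1}\otimes\dots\otimes\tilde e_{\tau_k}.$$

Then $\tilde e_\tau-e_\tau\to0$, by induction on size. Indeed, $\|\tilde\Theta\|\to1$ and $\tilde\Theta$ is conditionally independent of $r_k$, so $\langle r_k,\tilde\Theta\rangle\to0$. Hence $\tilde e_\tau=G_k\tilde\Theta+o_P(1)=e_\tau+o_P(1)$, by Lemma 1.2 and (2.2).

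We also have the exact identity $\langle b,\tilde e_\tau\rangle=\langle b,G_k\Pi_k\tilde\Theta\rangle$. Expanding $\Pi_k$ gives

$$\langle b,e_\tau\rangle=\sum\big\langle b,G_k(E_1e_{\tau_1},\dots,E_ke_{\tau_k})\big\rangle+o_P(1).\tag{2.12}$$

The sum has one term for each of the at most $3^k$ products that make up $K_k$. In each term, $E_j$ is the projection onto the $j$-th factor $V$, $Q$ or $W$ of that product.

*Step 2: proof of the claims.* For $\mathcal F_0$ the sum in (2.12) is empty, so (a) holds for $i=0$. Now let $\mathcal F$ be $\mathcal F_i'$ or $\mathcal F_{i+1}$. A term of (2.12) tends to zero in each of three cases:

- a branch in a $V$-position is hidden from $\mathcal F_i$;
- a branch in a $Q$-position is hidden from $\mathcal F_i'$;
- the branch in the $W$-position is hidden from $\mathcal F$.

The first two cases hold because $V$ and $Q$ have bounded dimension. In the third, let $\tau_j$ be the branch in the $W$-position, and expand the other positions in orthonormal bases of $V$ and $Q$. The term becomes a bounded combination of finitely many products $\langle b',e_{\tau_j}\rangle$, where $b'$ is $\mathcal F$-measurable and $\|b'\|\le\|G_k\|$. Each of these tends to zero.

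Assume (a) for $i$. We prove (b) by induction on the size of $\tau$. A term can fail to tend to zero only if all branches of $\tau$ lie in $\mathcal A_i$, except possibly one, which lies in $\mathcal A_i'$. This forces $\tau\in\mathcal A_i'$.

We prove (a) for $i+1$ in the same way. Now a term can fail to tend to zero only if $\tau$ has at most two branches outside $\mathcal A_i$, these lie in $\mathcal A_{i+1}$, and, when there are two, one of them lies in $\mathcal C_0(\mathcal A_i)$. This forces $\tau\in\mathcal A_{i+1}$. Both claims are proved.

*Step 3.* By (2.6), (2.8) and Lemma 2.3, we have $\sigma-w_n^\circ\simeq1_{\mathcal T\setminus\mathcal A_n}$. Approximate this indicator in $\mathcal H$ by indicators of finite subsets of $\mathcal T\setminus\mathcal A_n$. Claim (a) then gives

$$\langle\sigma-w_n^\circ,\hat w\rangle=o_P(1)\,\|\hat w\|.$$

Also $\langle\sigma-w_n^\circ,w_n^\circ\rangle\to0$ and $\|\sigma-w_n^\circ\|^2\to\bar\alpha-\alpha_n^\circ$. Expanding $\|(\sigma-w_n^\circ)+(w_n^\circ-\hat w)\|^2$ proves (2.11).

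If $f''$ is never observed, omit the second half of each step. Then $\mathcal F_{i+1}=\mathcal F_i'$, and the proof of (b) gives (a) for the sets $\mathcal A_i$ with $M=0$, which belong to Newton's method. □

Our last theorem locates the other zeros of $f$. Its Kac–Rice calculation follows that of [5].

**Theorem 2.7.** *Assume I, and let $T\in(0,R)$ satisfy $g'(T)<0$.*

*(i) If $g(T)<0$, then II holds, and w.h.p. $\sigma$ is the only zero of $f$ with $\|w\|^2<T$.*

*(ii) If $g(T)>0$, then w.h.p. $f$ has no zero with $\|w\|^2<T$.*

*Proof.* Let $Z$ be the number of zeros in this ball. The field $f$ is smooth, and $f(w)$ is a nondegenerate Gaussian vector. So the Kac–Rice formula applies [1, Theorem 6.2 and Proposition 6.5]. With $t=\|w\|^2$, it reads

$$\mathbb EZ=\int_0^T\mathbb E|D_t|\;\psi_N\!\left(\frac t{\xi(t)}\right)\frac{dt}{\xi(t)}.\tag{2.13}$$

Here $\psi_N$ is the density of $\chi^2_N/N$, and $D_t$ has the law of $\det(I-P'(w))$ given $P(w)=w$.

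Take an orthonormal basis that begins with $w/\|w\|$. Differentiating the covariance of $P$ shows that, conditionally, $I-P'(w)=\Lambda-X$, where

$$\Lambda=\operatorname{diag}(\nu,1,\dots,1),\qquad\nu=\nu(t)=1-t\xi'(t)/\xi(t).$$

The entries of $X$ are independent centred Gaussians. Their variance is at most $(\xi'+t\xi'')/N$ in the first column and equals $\xi'/N$ in the others. Thus $\mathbb ED_t=\nu$.

Expand $D_t$ in the principal minors of $X$, which are orthogonal in $L^2$. Since $\xi'(t)\le\xi'(T)<1$, this gives

$$\mathbb ED_t^2\le\frac{\nu^2}{1-\xi'}+\frac{\xi'+t\xi''}{N(1-\xi')^2}\le C\qquad(0\le t\le T).$$

The density $\psi_N$ tends to zero uniformly away from $1$, and $t/\xi(t)=1$ only at zeros of $g$. In case (ii), $g$ is positive on $[0,T]$, so $\mathbb EZ\to0$.

In case (i), only a small interval about $\bar\alpha$ contributes to the limit of (2.13). On such an interval $\nu$ is bounded below by a positive constant, because $\nu(\bar\alpha)=-g'(\bar\alpha)$.

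Let $X_{22}$ be $X$ with its first row and column removed. By Lemma 1.1, w.h.p. and uniformly in $t$, the matrix $X_{22}$ has spectral radius less than one and $\|(I-X_{22})^{-1}\|\le C$. In particular $\det(I-X_{22})>0$. The Schur complement

$$\nu-X_{11}-X_{12}(I-X_{22})^{-1}X_{21}$$

equals $\nu+o_P(1)$, as one sees by conditioning on $X_{21}$ and $X_{22}$. So $D_t>0$ w.h.p., and the second moment bound gives $\mathbb E|D_t|=\nu+o(1)$, uniformly on the interval.

Since $(t/\xi)'=\nu/\xi$, a change of variable in (2.13) yields $\mathbb EZ\to1$. By Theorem 2.1, $Z\ge1$ w.h.p. Hence $Z=1$ w.h.p. □

## 3. Special cases with examples

We now take for $g$ the two classical majorizing functions. Their classical constants become thresholds for the random system.

### 3.1. Convergence result for the Kantorovich-type function

Let $\beta,\varrho>0$ and $\mu\ge0$, and put

$$g(t)=\beta-t+\frac\varrho2t^2+\frac\mu6t^3,\qquad b=\frac{2(\varrho+2\sqrt{\varrho^2+2\mu})}{3(\varrho+\sqrt{\varrho^2+2\mu})^2}.$$

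Then (1.5) is a random polynomial system of degree at most three. The function $g$ has its minimum on $[0,\infty)$ at $r_1=2/(\varrho+\sqrt{\varrho^2+2\mu})$, and $g(r_1)=\beta-b$. Section 2 therefore gives the following result.

**Theorem 3.1.** *If $\beta<b$, then the conclusions of Theorem 2.1 hold for every member satisfying (1.3), and those of Theorem 2.6 hold. If $\beta>b$, then for every $T<r_1$, w.h.p. $f$ has no zero with $\|w\|^2<T$.*

**Remark 3.2.** The worst-case theory does not reach this threshold. Suppose that some function satisfies (1.4) for $f$ at $w_0=0$, in the Euclidean norm. It then dominates $\|f(0)\|-t+\frac12\|f''(0)\|t^2$, so it can have a zero only if $2\|f(0)\|\,\|f''(0)\|\le1$.

For every $\xi$ satisfying I, we have $\|f(0)\|^2\to g(0)$. For a fixed unit vector $e$, the restriction of $f''(0)(e,\cdot)$ to $e^\perp$ has independent $\mathcal N(0,g''(0)/N)$ entries. Its norm tends to $2\sqrt{g''(0)}$ by [11]. So w.h.p. no such function has a zero once $g(0)g''(0)>\frac1{16}$. For quadratic systems, Theorem 3.1 applies whenever $g(0)g''(0)<\frac12$.

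**Example 3.3.** Let $\xi(t)=0.48+t^2/2$, so that $\bar\alpha=0.8$. By Remark 3.2, this system lies outside the worst-case theory in the Euclidean norm. Table 1 lists the limits of $\|\sigma-w_n\|^2$, computed from Theorem 2.1(iii).

| $n$ | Newton | Chebyshev | super-Halley |
|---|---|---|---|
| 1 | $0.3200$ | $0.2048$ | $0.09846$ |
| 2 | $0.09846$ | $0.02290$ | $6.099\cdot10^{-4}$ |
| 3 | $0.01624$ | $1.177\cdot10^{-4}$ | $2.149\cdot10^{-12}$ |

*Table 1: Limiting squared errors for Example 3.3.*

For Halley's method, (2.10) gives $\varepsilon_1\approx0.1478$, whereas $\bar\alpha-\alpha_1\approx0.1684$. More generally, under I, II and (1.3), formula (2.10) can be rewritten as

$$\varepsilon_1=\bar\alpha-\alpha_1^\circ+\frac{a_0}2\sum_{m\ge1}(1-2S_m)^2h^m .$$

So the super-Halley method is the only member of (1.3) that is optimal at the first step.

### 3.2. Convergence result for the Smale-type function

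Let $\beta,\gamma>0$, and take Wang's function [20]

$$g(t)=\beta-t+\frac{\gamma t^2}{1-\gamma t},\qquad0\le t<1/\gamma .$$

Thus $a_k=\gamma^{k-1}$ for $k\ge2$. The minimum of $g$ is attained at $r_1=(1-1/\sqrt2)/\gamma$ and equals $\beta-(3-2\sqrt2)/\gamma$.

**Theorem 3.4.** *If $\beta\gamma<3-2\sqrt2$, then the conclusions of Theorem 2.1 hold for every member satisfying (1.3), and those of Theorem 2.6 hold, with*

$$\bar\alpha=\frac{1+\beta\gamma-\sqrt{(1+\beta\gamma)^2-8\beta\gamma}}{4\gamma}.$$

*If $\beta\gamma>3-2\sqrt2$, then for every $T<r_1$, w.h.p. $f$ has no zero with $\|w\|^2<T$.*

By Remark 3.2, the Euclidean majorant condition w.h.p. fails to give a zero as soon as $\beta\gamma>\frac1{32}$.

## 4. Conclusion

Under I and II, the majorizing sequence has an exact meaning for the Gaussian systems (1.5). For every member of (1.3) it is the limit of $\langle w_n,\sigma\rangle$, and for parameters in $\{0,\frac12\}$ it also gives the squared errors, steps and residuals. The super-Halley method is asymptotically optimal among all algorithms that use the information of the family.

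We have not treated the case of a double zero of $g$, nor convergence for parameters outside (1.3). When $g$ has no zero, we exclude solutions only in the region where $g'<0$, and we do not describe the iterates outside it. Non-Gaussian coefficients and gradient systems, which would correspond to the Nesterov–Nemirovskii setting of [16], also remain open.
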